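# COUNTING SELF-CONSISTENT RESPONSES IN MULTIPLE KERNEL CLUSTERING

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel Certified Multiple Kernel Clustering (BC-MKC) takes its kernel weights from a fixed-point equation: the weights determine a leading eigenspace, which must reproduce the weights. A contraction condition makes the solution unique. We ask how many solutions can exist without that condition. Algebraic elimination gives an exponential bound in the joint rank $m$ of the kernels. **First**, we prove that any linear statistic of the leading spectral projector changes sign only $O(m^4)$ times along a segment of weights. Two kernels therefore have $O(m^4)$ responses, whatever the retained rank, prior, regularization, or eigengap. **Second**, for any fixed number $M$ of kernels, all but a fraction $\eta$ of the priors have at most $m^M\,\mathrm{polylog}(m/\eta)$ responses at fixed regularization. **Finally**, we construct banks with $\Omega(m^{2M-2})$ responses at the uniform prior. A polynomial bound covering every prior when $M\ge3$ remains open.

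## 1 Introduction

Multiple kernel clustering fuses several kernels and clusters the leading eigenvectors of the result. In BC-MKC (Anonymous, 2027), an upper level chooses a prior on the weights, and a lower level returns a *self-consistent response*. Its Theorem 1 gives a unique response in a region where a feedback coefficient $\chi$ is below one.

That coefficient is inversely proportional to the eigengap, and training only penalizes it. Once it exceeds one, several weight vectors may answer the same prior, each with its own embedding. This raises the question studied here: **how many responses can one prior have?**

There are three obstacles to counting them. (1) *Elimination cannot tell the leading eigenspace from the other invariant subspaces*, of which there can be $\binom mr$ at retained rank $r$. (2) *Counting only real solutions does not help*, since each of those subspaces can contribute one. (3) *Perturbation estimates fail* as the eigengap closes.

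The contributions are:

- **Polynomial oscillation of spectral projectors.** We bound the sign changes of every polynomial statistic of the projector along a line. The proof uses the unwanted invariant subspaces: averaging over all orderings of the eigenvalues produces a basis whose Wronskians have few zeros.
- **Gap-free response counts.** For two kernels the count is polynomial at every prior. For fixed $M$ it is polynomial outside an exponentially small set of priors.
- **Banks with many responses.** Two kernels can have quadratically many responses already at $r=2$. For $M\ge3$, some priors have far more responses than the typical bound allows.

## 2 Related Work

### 2.1 Self-Consistent Eigenproblems

The response equation is an eigenvector-dependent eigenvalue problem. Cai et al. (2018) give existence, uniqueness, and convergence conditions for such problems. Their uniqueness condition, like that of BC-MKC, requires a large gap. For two *commuting* kernels the eigenvalues are lines, and Dey's (1998) bound on levels in line arrangements gives $O(nr^{1/3})$ responses. We know of no earlier bound for general kernels that is polynomial in both $m$ and $r$.

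### 2.2 Real Zeros of Algebraic Functions

Voorhoeve & van der Poorten (1975) bound the zeros of a linear combination by those of its Wronskians. Koiran et al. (2015) and Binyamini et al. (2026) obtain polynomial bounds for sums of powers and radicals, where the Wronskians factor explicitly. This covers pencils that split into $2\times2$ blocks. General eigenvalue branches have no such factorization. For sums over the branches of a polynomial's inverse, Bravo et al. (2023) show that the sharp count over all complex sheets is factorial.

A recent preprint on zeros of Abelian integrals (arXiv:2612.22725) also obtains a polynomial bound using Wronskians. We do not use it, and have not determined whether its method adapts to the present problem.

Our averaging step is a zero-counting analogue of the random-conjugate argument of Chen & Kao (2000). Theorem 2 combines Newman's (1964) rational approximants and Minty's (1962) parametrization with an argument in the spirit of Yomdin's (1983) quantitative Sard theorem.

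### 2.3 Preliminaries

We use four published results.

**(F1) Analytic branches** (Kato, 1995, Ch. II, §6). A real symmetric pencil can be written as $A+tB=\sum_a\xi_a(t)\Pi_a(t)$. The $\xi_a$ are distinct real-analytic functions on $\mathbb R$. The $\Pi_a$ are real-analytic, mutually orthogonal projectors summing to $I$.

**(F2) Wronskian bound** (Koiran et al., 2015, Theorem 9). Let $f_1,\dots,f_N$ be linearly independent and analytic on an interval. Let $W_j$ be the Wronskian of the first $j$, and let $Z$ count distinct zeros. Every nonzero $f$ in their span satisfies
$$Z(f)\le N-1+2\sum_{j=1}^N Z(W_j).$$
The cited statement treats $f_1+\dots+f_j$. If $f_j$ is the last basis element occurring in $f$, replacing it by $f-f_1-\dots-f_{j-1}$ gives this form.

**(F3) Determinantal representation** (Helton & Vinnikov, 2007; Lewis et al., 2005). Let $p(t,\lambda)$ be a real polynomial of total degree $D$, with coefficient one on $\lambda^D$. If $p(t,\cdot)$ is real-rooted for every real $t$, then $p=\det(\lambda I-A-tB)$ for real symmetric $D\times D$ matrices $A,B$.

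**(F4) Real algebraic sets.** Let $X\subset\mathbb R^q$ be defined by polynomial equations of degree at most $D$, where $D\ge2$. There is a constant $C=C(q)$ such that:

- (a) $X$ has at most $(2D)^q$ connected components (Milnor, 1964).
- (b) Every coordinate projection of $X$ is described by sign conditions on at most $D^C$ polynomials of degree at most $D^C$ (Basu et al., 2006, Ch. 14).
- (c) If $X\neq\mathbb R^q$, the points of the unit ball within distance $\epsilon\le1$ of $X$ have volume at most $CD^q\epsilon$ (Wongkew, 1993).

## 3 Proposed Analysis

### 3.1 Formulation

**Kernel bank.** A bank consists of $M\ge2$ positive-semidefinite, trace-one matrices $K_1,\dots,K_M\in\mathbb R^{n\times n}$. Put
$$m=\min\Big\{n,\ 1+\operatorname{rank}\sum_jK_j\Big\}.$$
A BC-MKC bank with $V$ views and $b$ landmarks has $m\le Vb+r+1$, independently of $n$.

**Responses.** Fix $1\le r<n$. Let $K(\beta)=\sum_j\beta_jK_j$, with eigengap $\gamma_r=\lambda_r-\lambda_{r+1}$. Where $\gamma_r>0$, let $P(\beta)$ be its top-$r$ projector. Write $s_j(X)=\operatorname{Tr}(K_jX)$. Given $\mu>0$ and a prior $\beta_0$ in the simplex $\Delta_M$, a *response* is a point $\beta\in\Delta_M$ with $\gamma_r>0$ and
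$$\beta=\operatorname{proj}_{\Delta_M}\big[\beta_0+\mu^{-1}s(P(\beta))\big].\tag{1}$$

Let $T$ have orthonormal columns spanning $\mathbf 1^\perp$. Write $\beta=\mathbf 1/M+Ty$ and $y_0=T^\top\beta_0$. The sum $F(y)$ of the $r$ largest eigenvalues is convex. Where $\gamma_r>0$ it is smooth, with $\nabla F=T^\top s(P)$. In the interior of the simplex, Eq. (1) therefore reads
$$\Psi(y):=y-\mu^{-1}\nabla F(y)=y_0.\tag{2}$$

### 3.2 Counting Along a Segment

For $M=2$, write $\beta=(1-t,t)$, $\beta_0=(1-t_0,t_0)$, and $B=K_2-K_1$. Interior responses solve
$$2\mu(t-t_0)=\operatorname{Tr}(BP(t)).\tag{3}$$
Suppose the spectrum is simple, and replace $P$ by the projector onto any $r$ branches. The right side stays bounded, so the equation has a real solution. The underlying polynomial system thus has at least $\binom nr$ real solutions $(t,P)$. The next theorem shows that few can belong to the leading subspace.

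**Theorem 1 (Polynomial oscillation).** *Let $K(t)$ be the fused kernel along any line of weights. Let $\Phi(t,P)$ be a real polynomial of total degree at most $d$, where $d\ge1$. There is a set of at most*
$$3dm\binom{m+d}{d}^3$$
*points such that, on each complementary interval, either $\gamma_r\equiv0$, or $\gamma_r>0$ and $\Phi(t,P(t))$ has a constant sign in $\{-,0,+\}$.*

The proof applies to every real symmetric pencil with at most $m$ distinct eigenvalue branches.

**Corollary 1 (Two kernels).** *If $M=2$, every prior has at most $3m(m+1)^3+2$ responses, for every $r$ and $\mu$.*

Theorem 1 also controls labels. The fixed-core decoder normalizes the rows of the leading eigenvectors. It assigns each row to the nearest of $k$ cores, which are fixed weighted averages of normalized rows. Break ties by index, and regard the output as undefined if the gap or a row vanishes.

**Corollary 2 (Partitions along a segment).** *Let $M$ be arbitrary, and let each core use at most $q$ samples. Along any segment of weights, the output changes at no more than $nk^2m^{C(q)}$ points. For $q=1$ the bound is $O(nk^2m^{10})$.*

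### 3.3 Counting Over the Simplex

**Theorem 2 (Few responses at almost every prior).** *For every bank, $r$, $\mu>0$, and $0<\eta<1$, all priors outside a subset of $\Delta_M$ of relative volume at most $\eta$ have at most*
$$C_M\left(m\log^2\frac{2m}{\eta\min\{1,\mu\}}\right)^{M}$$
*responses. The constant depends only on $M$.*

Because $\eta$ enters logarithmically, the theorem applies to very small neighborhoods. Fix $M$ and $\mu$, and move an adversarial prior uniformly at random within distance $2^{-L}$ in the simplex. With probability at least $1-2^{-L}$, its response count is polynomial in $m$ and $L$. The proofs are in Appendix A.

## 4 Constructions

### 4.1 Many Responses on an Open Set of Priors

The exponent $M$ in Theorem 2 cannot be lowered below $M-1$. Take $\mu\ge M$, $n=2(M-1)\ell$, $r=n/2$, and $h=1/(n\mu)$. Let $K(\beta)$ be diagonal with entries
$$n^{-1}\big(1\pm(y_i-c_a)/2\big),\qquad c_a=h\big(a-(\ell+1)/2\big),\quad 1\le i<M,\ 1\le a\le\ell.$$
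Its values at the simplex vertices form a bank, and $F=\frac12+\frac1{2n}\sum_{i,a}|y_i-c_a|$.

Suppose $\|y_0\|_\infty<h/2$. Every choice $y_i=y_{0,i}+h(v_i-\ell/2)$ with $v_i\in\{0,\dots,\ell\}$ is interior, has positive gap, and solves Eq. (2). Each such prior has at least $(\ell+1)^{M-1}$ responses.

### 4.2 Quadratically Many Responses per Weight

Noncommuting kernels can square this count.

**Theorem 3 (Lower bound).** *Let $M\ge2$, $\mu>0$, and let $\ell\ge2$ be even. There is a positive-definite bank with $n=(M-1)(4\ell+2)$ for which, at $r=2(M-1)$, the uniform prior has at least $(\ell^2-2)^{M-1}$ interior responses.*

| Setting | Lower bound | Upper bound |
|---|---|---|
| $M=2$, worst prior | $\Omega(m^2)$ | $O(m^4)$ |
| Any $M$, discarding a fraction $m^{-M}$ of priors | $\Omega(m^{M-1})$ | $O(m^M\log^{2M}m)$ |
| $M\ge3$, worst prior | $\Omega(m^{2M-2})$ | not obtained |

Table 1: Largest response counts over all banks, for fixed $M$ and fixed $\mu\ge M$.

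### 4.3 Limitations and Future Work

*i) Exponents.* For two kernels, the true exponent lies between 2 and 4 and is not determined here. *ii) Exceptional priors.* For $M\ge3$, we do not prove a polynomial bound on the isolated responses of every prior. *iii) Scope.* Corollary 2 needs cores of bounded size. The lower bounds use general trace-one banks, and we do not claim that they arise from RBF features.

## 5 Conclusion

Without contraction, a prior in BC-MKC can have many responses, and noncommuting kernels can have more than any commuting pair. Their number is nevertheless polynomial in the joint rank: always for two kernels, and outside an exponentially small set of priors for any fixed number of kernels. Neither bound depends on the size of the eigengap.

## A Proof of Theorems

### Proof of Theorem 1

① **Express each branch projector algebraically.** Apply (F1). There are at most $m$ branches. The claimed bound increases with $m$, so let $m$ denote their number.

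The product $p(t,x)=\prod_a(x-\xi_a(t))$ is the monic squarefree part of $\det(xI-K(t))$. It lies in $\mathbb R[t,x]$ by Gauss's lemma, and has total degree $m$ because $\xi_a=O(|t|)$.

Substitute $w=K(t)$ in the polynomial $(p(t,w)-p(t,x))/(w-x)$. This gives a matrix polynomial $E(t,x)$ of degree at most $m-1$. Away from branch crossings,
$$\Pi_a=\frac{E(t,\xi_a)}{p_x(t,\xi_a)},\qquad \xi_a'=-\frac{p_t(t,\xi_a)}{p_x(t,\xi_a)}.\tag{4}$$
The discriminant $\prod_{a<b}(\xi_a-\xi_b)^2$ is a nonzero polynomial of degree at most $m(m-1)$. Its real zeros have even order, so there are at most $\binom m2$ crossing points.

② **Some ordering of the branches has few zeros.** Let $H\in\mathbb R[t,x_1,\dots,x_m]$ have degree at most $\Delta$. For a permutation $\pi$, put $H^\pi(t)=H(t,\xi_{\pi(1)}(t),\dots,\xi_{\pi(m)}(t))$.

*Claim.* If $H^{\rm id}\not\equiv0$, then some $H^\pi\not\equiv0$ has at most $\Delta$ real zeros.

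Let $\Omega=\{\pi:H^\pi\not\equiv0\}$. The product $\prod_{\pi\in\Omega}H^\pi$ is nonzero by analyticity. It equals the $|\Omega|$-th elementary symmetric function of all $m!$ functions $H^\pi$. That expression is a symmetric polynomial in the $\xi_a$ with coefficients in $\mathbb R[t]$, hence a polynomial in $t$.

Its growth is $O(|t|^{|\Omega|\Delta})$, so its degree is at most $|\Omega|\Delta$. Orders of vanishing add under multiplication. One factor therefore has at most $\Delta$ real zeros.

③ **Place all branch selections in one small space.** For formal variables $w_1,\dots,w_m$, expand
$$\Phi\Big(t,\sum_aw_a\Pi_a(t)\Big)=\sum_{|\alpha|\le d}w^\alpha\phi_\alpha(t).$$
The $\phi_\alpha$ are real-analytic on $\mathbb R$. Their span $\mathcal V$ has dimension $N'\le N:=\binom{m+d}d$. It contains $\Phi(t,\sum_{a\in S}\Pi_a)$ for every set $S$ of branches. If $\mathcal V=0$, the crossing points suffice, so assume otherwise.

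Let $R_\alpha(t,x)$ be the coefficient of $w^\alpha$ in $\Phi\big(t,\sum_aw_aE(t,x_a)/p_x(t,x_a)\big)$. Then
$$R_\alpha=h_{\alpha,0}/Q_\alpha,\qquad Q_\alpha=\prod_ap_x(t,x_a)^{\alpha_a}.$$
Both polynomials have degree at most $dm$. They involve only $t$ and those $x_a$ with $\alpha_a>0$.

By Eq. (4), every substitution $x_a=\xi_{\pi(a)}(t)$ turns $R_\alpha$ into a member $\phi_\alpha^\pi$ of $\mathcal V$. It also turns the derivation
$$\partial=\partial_t-\sum_a\frac{p_t(t,x_a)}{p_x(t,x_a)}\,\partial_{x_a}$$
into $d/dt$.

④ **Choose a basis with few Wronskian zeros.** Write $Q=Q_\alpha$. The operator $Q\partial$ preserves polynomials in the variables just listed, and raises their degree by at most $dm$. Moreover,
$$\partial(h/Q^e)=\big(Q\cdot Q\partial h-e\,h\cdot Q\partial Q\big)/Q^{e+2}.$$
Induction gives $\partial^iR_\alpha=h_{\alpha,i}/Q_\alpha^{2i+1}$, with $\deg h_{\alpha,i}\le(2i+1)dm$.

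Choose a basis $\phi_{\alpha_1},\dots,\phi_{\alpha_{N'}}$ of $\mathcal V$, and define polynomials
$$H_j=\det\big(Q_{\alpha_\nu}^{2j-1}\,\partial^iR_{\alpha_\nu}\big)_{0\le i<j,\ 1\le\nu\le j},\qquad H=\prod_{j\le N'}H_j.$$
Then $\deg H\le dm\sum_{j\le N}j(2j-1)\le dmN^3$.

For every $\pi$, the function $H_j^\pi$ is a nonzero analytic function times the Wronskian $W_j^\pi$ of $\phi^\pi_{\alpha_1},\dots,\phi^\pi_{\alpha_j}$. Independent analytic functions have nonzero Wronskians, so $H^{\rm id}\not\equiv0$.

Step ② supplies $\pi$ with $H^\pi\not\equiv0$. Its proof counts zeros with multiplicity, so
$$\sum_jZ(W_j^\pi)\le dmN^3.\tag{5}$$
Since $W_{N'}^\pi\not\equiv0$, the functions $\phi^\pi_{\alpha_\nu}$ are again a real basis of $\mathcal V$.

⑤ **Count on all intervals with that basis.** The crossings cut $\mathbb R$ into at most $\binom m2+1$ intervals. On each, either $\gamma_r\equiv0$, or $\gamma_r>0$ and $P=\sum_{a\in S}\Pi_a$ for a fixed $S$. In the second case $\Phi(t,P)$ agrees with a member of $\mathcal V$.

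Apply (F2) wherever this member is nonzero, and sum using Eq. (5). The zeros and crossings together number at most
$$\binom m2+\Big(\binom m2+1\Big)(N-1)+2dmN^3\le3dmN^3.\qquad\blacksquare$$

### Proof of Corollaries 1 and 2

① **Responses.** Apply Theorem 1 to $\Phi=2\mu(t-t_0)-\operatorname{Tr}(BP)$. If it vanished on an interval, then $2\mu(t-t_0)=\sum_{a\in S}\operatorname{Tr}(B\Pi_a)$ would hold on all of $\mathbb R$ for some $S$. This is impossible because the right side is bounded. Every interior response is therefore one of the at most $3m(m+1)^3$ exceptional points. The endpoints add two.

② **Labels.** Put $\nu_i=\sqrt{P_{ii}}$. Normalized rows have inner products $P_{ij}/(\nu_i\nu_j)$. The difference between a sample's squared distances to two cores involves a set $J$ of at most $2q+1$ rows. Multiplying it by $\prod_{i\in J}P_{ii}$ gives a polynomial $Y$ in $P$ and $(\nu_i)_{i\in J}$.

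Consider the $2^{|J|}$ values of $Y$ obtained by changing signs of the $\nu_i$. Their elementary symmetric functions are polynomials in $P$, of degree bounded in terms of $q$. Apply Theorem 1 to these and to every $P_{ii}$.

On a remaining interval where the decoder is defined, the number of nonzero values is constant: it is the index of the last nonzero symmetric function. The values are continuous, so the set of nonzero ones is locally constant. Hence $Y$ has constant sign. There are at most $nk^2$ comparisons.

For singleton cores $a,b$, the comparison is determined by the signs of $P_{ia}$, $P_{ib}$, and $P_{ia}^2P_{bb}-P_{ib}^2P_{aa}$. Taking $d=3$ gives the exponent 10. ∎

### Proof of Theorem 2

If $r\ge m$ there are no responses, so assume $r<m$. Restrict the kernels to an $m$-dimensional subspace containing their ranges. This preserves the responses. We first count solutions of Eq. (2) for $\|y_0\|\le1$.

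Set
$$R=4+2\sqrt M/\mu,\qquad \mathcal B=\{\|y\|\le R\},\qquad\Lambda=1+\sqrt MR.$$
Then $\|K(y)\|_2\le\Lambda$ on $\mathcal B$, and $\|T^\top s(X)\|\le\sqrt M\|X\|_2$ for all symmetric $X$. Throughout,
$$\ell\ge\ell_0=\Big\lceil C_M\log\frac{2m}{\eta\min\{1,\mu\}}\Big\rceil,$$
with $C_M$ sufficiently large.

① **Build an increasing rational step function.** Let
$$u(x)=\prod_{j=-\ell}^{\ell}(2^j+x)^{2\ell},\qquad \rho_\ell(x)=\frac{u(x)}{u(x)+u(-x)}+9\ell2^{-\ell}x.$$
The denominator is positive on $\mathbb R$. For $x\ge0$, the fraction equals $1/(1+b^{2\ell})$, where $b=\prod_j(2^j-x)/(2^j+x)$. Every factor of $b$ has modulus at most one, so $|b'|\le\sum_j2^{j+1}/(2^j+x)^2$. There are three ranges:

- On $[0,2^{-\ell}]$, $b$ is nonnegative and decreasing.
- On $[2^{-\ell},2^\ell]$, $|b|\le1/3$ and $|b'|\le2^{\ell+2}$.
- On $[2^\ell,\infty)$, $|b'|\le2^{2-\ell}$.

Thus the fraction has derivative at least $-8\ell2^{-\ell}$ for $x\ge0$. Its derivative is even, so $\rho_\ell'\ge\ell2^{-\ell}$ everywhere.

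Consequently $\varphi_\ell(x)=\int_0^x\rho_\ell$ is smooth and strongly convex. For $|x|\le2^\ell$,
$$|\varphi_\ell(x)-x_+|\le2^{-\ell}+9^{-\ell}|x|+5\ell2^{-\ell}x^2.\tag{6}$$

② **Approximate the eigenvalue sum.** We have $F(y)=\min_z\{rz+\operatorname{Tr}(K(y)-zI)_+\}$. Define
$$F_\ell(y)=\min_z\{rz+\operatorname{Tr}\varphi_\ell(K(y)-zI)\}.$$
This is smooth and convex. Its unique minimizer $z$ and its gradient satisfy
$$\operatorname{Tr}\rho_\ell(K(y)-zI)=r,\qquad\nabla F_\ell=T^\top s\big(\rho_\ell(K(y)-zI)\big).\tag{7}$$

For $y\in\mathcal B$, the trace is below $1$ at $z=\Lambda+1$ and above $m-1$ at $z=-\Lambda-1$. Hence $|z|\le\Lambda+1$. By Eq. (6) and the choice of $\ell_0$,
$$|F_\ell-F|\le2^{-\ell/2},\qquad\|\nabla F_\ell\|\le2\sqrt M\qquad\text{on }\mathcal B.\tag{8}$$
Put $\Psi_\ell=\mathrm{id}-\mu^{-1}\nabla F_\ell$, and let $N_\ell$ count the preimages of $y_0$ in $\mathcal B$. Any $y\in\mathcal B$ with $\|\Psi_\ell(y)\|\le2$ has $\|y\|\le R-2$.

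③ **Discard priors near critical values.** Clear denominators using the positive polynomial $\det\big(u(K-zI)+u(zI-K)\big)$. The trace condition and $\Psi_\ell(y)=y_0$ become $M$ polynomial equations in $(y,z)$, of degree $O(m\ell^2)$. At a regular value their solutions are isolated, so (F4a) gives
$$N_\ell\le(Cm\ell^2)^M.\tag{9}$$

The trace in Eq. (7) has nonzero $z$-derivative. Criticality of $\Psi_\ell$ is therefore equivalent to one further equation, the vanishing of the system's Jacobian, of degree $O_M(m\ell^2)$.

By (F4b), the critical values are described by $(m\ell)^{O_M(1)}$ polynomials of degree $(m\ell)^{O_M(1)}$. They have empty interior by Sard's theorem. They thus lie in the zero set of the product of the nonzero defining polynomials.

Put $\epsilon_\ell=2^{-\ell/5}$. Discard every $y_0$ within $\epsilon_\ell$ of a critical value of $\Psi_{\ell+1}$, for any $\ell\ge\ell_0$. Also discard the null sets of critical values of $\Psi_{\ell_0}$ and of $\Psi|_{\{\gamma_r>0\}}$. By (F4c), the discarded volume is at most
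$$\sum_{\ell\ge\ell_0}(m\ell)^{O_M(1)}2^{-\ell/5}\le\eta.$$

④ **Refinement creates no solutions at the remaining priors.** Convexity makes $\mathrm{id}+\nabla F_\ell$ a homeomorphism of $\mathbb R^{M-1}$. Define
$$\sigma=(\mathrm{id}+\nabla F_\ell)^{-1}\circ(\mathrm{id}+\nabla F_{\ell+1}).$$
Fix $\|y\|\le R-2$ and let $w=y+\nabla F_{\ell+1}(y)$. Then $y$ minimizes $F_{\ell+1}+\frac12\|\cdot-w\|^2$, and $\sigma(y)$ minimizes $F_\ell+\frac12\|\cdot-w\|^2$.

These objectives differ by at most $2^{1-\ell/2}$ on $\mathcal B$. On the sphere of radius $3\cdot2^{-\ell/4}$ about $y$, the first exceeds its minimum by at least $4.5\cdot2^{-\ell/2}$. The second is therefore larger on this sphere than at $y$. By convexity, $\|\sigma(y)-y\|\le3\cdot2^{-\ell/4}$, and so
$$\|\Psi_\ell(\sigma(y))-\Psi_{\ell+1}(y)\|=(1+\mu^{-1})\|\sigma(y)-y\|<\epsilon_\ell.\tag{10}$$

Let $U$ be the closed $\epsilon_\ell$-ball about a remaining $y_0$. Its preimage under $\Psi_{\ell+1}$ in $\mathcal B$ is compact, avoids the boundary of $\mathcal B$, and contains no critical point. It is therefore a trivial covering of $U$ with $N_{\ell+1}$ sheets.

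For each inverse branch $\iota$, Eq. (10) shows that $x\mapsto y_0+x-\Psi_\ell(\sigma(\iota(x)))$ maps $U$ into itself. Brouwer's theorem gives a preimage of $y_0$ under $\Psi_\ell$ in $\mathcal B$. Different sheets give different preimages because $\sigma$ is injective. Hence $N_{\ell+1}\le N_\ell$.

⑤ **Pass to the limit and include the faces.** Near each response, $\nabla F_\ell\to\nabla F$ uniformly, since differentiable convex functions converging to a differentiable limit have locally uniformly convergent gradients (Rockafellar, 1970, Theorem 25.7). Each response is a regular point of $\Psi$. The same Brouwer argument gives a nearby solution for all large $\ell$.

Every finite set of interior responses thus has size at most $N_{\ell_0}$, which Eq. (9) bounds as required.

A response with support $S$, $|S|\ge2$, solves Eq. (2) for the sub-bank $S$, with $y_0=T_S^\top(\beta_0)_S$. For uniform $\beta_0$, this vector lies in the unit ball and has density bounded in terms of $M$. Apply the result to each face with $\eta$ divided by a suitable constant, and add the $M$ vertices. ∎

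### Proof of Theorem 3

① **Realize prescribed branches near a parabola.** Let $h(x,v)$ be a polynomial, monic of degree $e$ in $v$ and of degree at most $\ell$ in $x$. Suppose that for $|x|\le\ell+2$ its roots $v_1(x)>\dots>v_e(x)$ are real and simple, with $v_1(0)<0$. Write $a=1+t^2$.

*Claim.* For small $\epsilon>0$ there is a symmetric pencil of size $D=2e+\ell$, with constant trace, whose $e$ largest eigenvalues on $[1,2]$ are
$$t^2+\epsilon a^2v_j(1/a)+O(\epsilon^2).\tag{11}$$
The others are at most $t^2-1/(2(\ell+2)^2)$. The expansion holds with any fixed number of $t$-derivatives, uniformly over compact families of such $h$.

To prove this, set
$$G(q)=\prod_{i=1}^{\ell/2}(1+q/i),\qquad f(x,q)=\epsilon^eh(x,q/\epsilon)+q^e(G(q)-1).$$
For $|x|\le\ell+2$, the polynomial $f(x,\cdot)$ has $D/2$ simple real roots, continuous in $x$. They are $\epsilon v_j(x)+O(\epsilon^2)$ and $-i+O(\epsilon)$. All are negative at $x=0$, and all exceed $-\ell-1$.

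For any $a\ge1$, the parabola $q=x-ax^2$ lies above every branch at $x=0$ and below every branch at $x=\pm(\ell+2)$. It meets each branch at a positive and a negative value of $x$. Thus $f(x,x-ax^2)$ has $D$ distinct nonzero real roots.

Substitute $x=1/(1+\lambda)$ and define
$$p(t,\lambda)=\frac{(1+\lambda)^D}{f(0,0)}\,f\Big(\frac1{1+\lambda},\frac{\lambda-t^2}{(1+\lambda)^2}\Big).$$
Each monomial $x^iq^j$ of $f$ has $i+2j\le D$ and becomes $(1+\lambda)^{D-i-2j}(\lambda-t^2)^j$. So $p$ is a polynomial of total degree $D$, with coefficient one on $\lambda^D$. It is real-rooted for every real $t$, and (F3) supplies the pencil. Its trace is affine and even in $t$, hence constant.

Roots with $x<0$ have $\lambda<-1$. Roots on the branches near $-i$ have $\lambda-t^2=q/x^2\le-1/(2(\ell+2)^2)$. This accounts for all but $e$ roots.

For those, put $\lambda=t^2+\epsilon w$, so that $x=1/(a+\epsilon w)$. The equation becomes
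$$h(x,wx^2)+(wx^2)^e\big(G(\epsilon wx^2)-1\big)=0.$$
It is analytic in $\epsilon$, $t$, $w$, and the coefficients of $h$. At $\epsilon=0$ it has the simple roots $w=a^2v_j(1/a)$. The implicit function theorem proves the claim.

② **Cancel the leading terms of two pencils.** Let $N=\ell^2-1$. For $c\in\mathbb R^N$ with $\|c\|\le2^{-N-1}$, put
$$g_c(x)=(\tfrac12-x)^N+\sum_{i=0}^{N-1}c_ix^i.$$
Then $g_c(0)\ge2^{-N-1}$. Writing exponents in base $\ell$ gives $g_c(x)=\tilde g_c(x,x^\ell)$, where $\tilde g_c$ has degree below $\ell$ in each variable. Define
$$h_1=(v-x^\ell)\prod_{i=1}^{\ell-1}(v+i)+\tau\,\tilde g_c(x,v),\qquad h_2=v+x^\ell+\tau^2.$$
Their largest roots are
$$x^\ell-\frac{\tau g_c(x)}{\prod_{i=1}^{\ell-1}(x^\ell+i)}+O(\tau^2)\qquad\text{and}\qquad-x^\ell-\tau^2.$$
Since $\ell$ is even, both polynomials satisfy step ① for small $\tau>0$, uniformly in $c$.

Let $S_c(t)$ be the direct sum of the two pencils, of size $3\ell+(\ell+2)$. Let $\Sigma_c(t)$ be the sum of their largest eigenvalues. Letting first $\epsilon\to0$ and then $\tau\to0$, Eq. (11) gives
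$$\Theta_c(t):=\frac{\Sigma_c(t)-2t^2}{\epsilon\tau}\ \longrightarrow\ -\frac{a^2g_c(1/a)}{\prod_{i=1}^{\ell-1}(a^{-\ell}+i)}\tag{12}$$
in $C^N[1,2]$, uniformly in $c$.

At $t=1$, the two largest block eigenvalues are $1\pm4\epsilon2^{-\ell}+O(\epsilon\tau+\epsilon^2)$. All others are at most $1-4\epsilon+O(\epsilon\tau+\epsilon^2)$. The level $1-2\epsilon$ therefore strictly separates the former from the latter.

③ **Concentrate $N$ zeros in an arbitrarily short interval.** The map $t\mapsto1/a$ is a local diffeomorphism taking $1$ to $1/2$. The term $(\frac12-x)^N$ contributes nothing to the first $N$ Taylor coefficients, at $t=1$, of the limit in Eq. (12). Those coefficients equal $\mathcal Lc$ for a linear map $\mathcal L$. It is invertible because a nonzero polynomial of degree below $N$ cannot vanish to order $N$.

Let $\mathcal J(c)$ list the divided differences of $\Theta_c$, of orders $0,\dots,N-1$, at the nodes $1+\delta,\dots,1+N\delta$. Fix $\tau$ and then $\epsilon$ sufficiently small. For every sufficiently small $\delta$, the continuous map $c\mapsto c-\mathcal L^{-1}\mathcal J(c)$ sends the parameter ball into itself.

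At a Brouwer fixed point, $\mathcal J(c)=0$, so $\Sigma_c(t)=2t^2$ at all $N$ nodes. By Rolle's theorem,
$$\Sigma_c'(t)=4t\tag{13}$$
at $\ell^2-2$ distinct points of $[1,1+N\delta]$. Choose $\delta$ small enough that $1-2\epsilon$ separates the eigenvalues as above throughout this interval, for every $c$.

④ **Form the bank.** Let $\bar s$ be the mean eigenvalue of $S_c(t)$, which is independent of $t$. For large $L$ and $y=T^\top\beta$, define
$$K(\beta)=\frac In+\frac{\mu}{4L^2}\bigoplus_{i=1}^{M-1}\big(S_c(Ly_i)-\bar sI\big).$$
This is affine in $\beta$, has trace one, and equals $I/n+O(1/L)$ on the simplex. Its values at the vertices form a positive-definite bank.

Choose each $Ly_i$ independently among the points in Eq. (13). For large $L$, every resulting $\beta$ is interior. The common separating level shows that $\gamma_r>0$, and that the leading $r=2(M-1)$ eigenvalues consist of two from each copy. Hence
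$$\partial_{y_i}F=\frac{\mu}{4L}\,\Sigma_c'(Ly_i)=\mu y_i.$$
All $(\ell^2-2)^{M-1}$ choices solve Eq. (2) with $y_0=0$. ∎
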